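# THE EXACT MINIMAX RISK OF NONSMOOTH STOCHASTIC APPROXIMATION IN HILBERT SPACE WITH DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

We study the sequential estimation of a root from $n$ noisy evaluations. Each observed field is strongly monotone about the root, with known modulus $\mu$, and is a bounded perturbation of an affine field of slope $\mu$. It need not be continuous, and the noise may vary with the point of evaluation. The only assumption on dependence is a bound on the covariances of the centered disturbances at the root. In an infinite-dimensional Hilbert space we show that, for every $n$ and every covariance bound, the minimax mean square error is the value of a semidefinite program. For covariances with a continuous spectral density and long-run variance $\sigma^2>0$, it is asymptotic to $\sigma^2(\log n)^2/(\pi^2\mu^2n)$. This is attained by an explicit Robbins-Monro process with long memory, which requires no knowledge of the covariances. Even for uncorrelated disturbances, the ordinary process with nonrandom nonnegative gains, averaged or not, has worst-case risk of order at least $n^{-2/3}$.

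*AMS 2020 subject classifications.* Primary 62L20; secondary 62C20, 60F15, 90C15.

*Key words and phrases.* Stochastic approximation, dependent noise, minimax risk, subgradient method, Hilbert matrix.

**1. Introduction.** The Robbins-Monro (RM) (1951) process

$$X_{t+1}=X_t-a_th_t(X_t),\qquad t=1,2,\cdots,\tag{1.1}$$

searches for the root $\theta$ of a function $f$ which can be evaluated only with error. Here $h_t(x)$ is what the $t$th trial would yield at the point $x$. In the simplest case $h_t(x)=f(x)+e_t$. In statistical applications $h_t(x)$ is often a subgradient of the loss on the $t$th datum, and the noise then varies with $x$. In either case we call the noise $e_t$ at the root the disturbance.

The classical theory rests on the martingale hypothesis

$$E(h_t(X_t)\mid\text{the past})=f(X_t).\tag{1.2}$$

Suppose that (1.2) holds, that $\langle f(x),x-\theta\rangle\ge\mu\|x-\theta\|^2$, and that the observations have bounded second moments. Suitable gains then give a mean square error of order $1/n$ in any dimension, and $f$ need not be continuous; see Nemirovski, Juditsky, Lan and Shapiro (2009).

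Kushner and Clark (1978) and Ljung (1978) prove convergence without (1.2). Ruppert (1982), building on Kersting (1977), shows that $X_n-\theta$ is almost surely close to a weighted average of the disturbances. Thus the behavior of sums of the $e_t$ is all that one needs to know about the dependence. His theorem requires $f$ to be differentiable at $\theta$. In the same spirit, Chong, Wang and Kulkarni (1999) characterize the noise sequences which permit a given rate, and Chandak, Yadav, Özgür and Bambos (2026) derive mean square bounds from covariances when $f$ is Lipschitz. Another line of work restricts the conditional law or mean of the noise given the past, so that (1.2) holds approximately; see Duchi, Agarwal, Johansson and Jordan (2012), who allow nonsmooth losses, and Fort, Juditsky and Liang (2026).

We ask how well the root can be found when neither smoothness nor any form of (1.2) is available. We assume only that $h_t(x)-e_t-\mu(x-\theta)$ is bounded and has a nonnegative inner product with $x-\theta$, that $\theta$ lies in a given ball, and that the $e_t$ are centered, with covariance matrix dominated by a given matrix. Regularized hinge and absolute-error losses with dependent data are examples.

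In an infinite-dimensional space, we identify the minimax risk $r_n$ over all sequential procedures, for every $n$ and every covariance bound. If the covariances have a continuous spectral density and long-run variance $\sigma^2>0$, we prove that

$$r_n\sim\frac{\sigma^2}{\mu^2n}\Big(\frac{\log n}{\pi}\Big)^2.\tag{1.3}$$

For convex losses, the first factor is an asymptotic bound on the risk of the minimizer of the summed losses, which uses every loss in full. The second factor is the cost of evaluating each field only once, in order.

The RM process does not attain (1.3). With any nonrandom nonnegative gains, its worst-case risk under uncorrelated disturbances is of order at least $n^{-2/3}$. Averaging the iterates, as in Ruppert (1988) and Polyak and Juditsky (1992), does not help. The remedy is to take each step from an average of the earlier iterates, with weights decreasing roughly as the inverse square of the lag. The resulting process attains (1.3) without knowledge of $n$ or of the covariances. A variant gives improved mean square bounds for nonsmooth regularized finite sums sampled without replacement.

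Our upper bounds hold in every dimension. The minimax lower bounds use noise which varies with $x$, and problems whose dimension grows with $n$. We do not claim (1.3) in a fixed dimension or for purely additive noise. If the disturbances are uncorrelated and the whole sequence $h_t$ is required to be stationary, we determine the constant only within a factor of four.

Several of our devices come from elsewhere. Gram matrices were used to analyze deterministic algorithms by Drori and Teboulle (2014), and Drori and Taylor (2020) construct algorithms from the multipliers of orthogonality constraints. Lower bounds which disclose one direction at a time go back to Nemirovsky and Yudin (1983); for the use of random rotations see Woodworth and Srebro (2016). Positivity of a causal filter is the basis of the stability criteria of Zames and Falb (1968), applied to optimization by Lessard, Recht and Packard (2016). The Hilbert matrix is the standard tool for showing that the Rademacher-Menshov inequality is sharp (Kashin and Saakyan, 1989). The quantity $\pi^{-1}\log n$ is also the asymptotic norm of triangular truncation (Angelos, Cowen and Narayan, 1992).

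Section 2 describes the model. Section 3 contains the exact minimax theorem, the process with memory, and a sample path inequality for that process. Section 4 proves (1.3) and an almost sure rate. Section 5 treats the ordinary RM process and sampling without replacement.

**2. Notation and assumptions.** Let $\mathcal H$ be a real separable Hilbert space. Write $\operatorname{Gram}(y)$ for the matrix $(\langle y_s,y_t\rangle)$ of a finite sequence of vectors. Inequalities between symmetric matrices refer to their quadratic forms. Let $\mathbf 1$ be a column of ones, and let $a_+=\max(a,0)$. The positive constants $\mu,G,R$ and the positive semidefinite $n\times n$ matrix $\Gamma_n$ are given.

A *problem* consists of a nonrandom $\theta\in\mathcal H$, random vectors $e_t$, and jointly measurable random maps $h_t:\mathcal H\to\mathcal H$. Define $v_t(x)$ by

$$h_t(x)=\mu(x-\theta)+e_t+v_t(x).\tag{2.1}$$

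We will use the following assumptions.

A1. $\langle v_t(x),x-\theta\rangle\ge0$ for all $x$ and $t$.

A2. $\|v_t(x)\|\le G$ for all $x$ and $t$.

A3. $\|\theta\|\le R$.

A4. $Ee_t=0$ and $E\operatorname{Gram}(e_1,\cdots,e_n)\le\Gamma_n$.

A5. There is an even, nonnegative, continuous function $\varphi$ on $[-\pi,\pi]$, with $\sigma^2=\varphi(0)>0$, such that for every $n$

$$\Gamma_n^{(st)}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos((s-t)\xi)\,\varphi(\xi)\,d\xi.\tag{2.2}$$

REMARKS. If $h_t=f+e_t$, then A1 says that $\langle f(x),x-\theta\rangle\ge\mu\|x-\theta\|^2$, and A2 then holds wherever $\|f(x)\|\le G$. Our explicit process needs A1 and A2 only on a known closed convex set containing $\theta$.

Suppose instead that $\ell_t$ is convex with Lipschitz constant $L$, that $h_t(x)\in\mu x+\partial\ell_t(x)$, and that $e_t\in\mu\theta+\partial\ell_t(\theta)$. Then A1 and A2 hold with $G=2L$. We call a problem *convex* if each $h_t$ is a subgradient field of a $\mu$-strongly convex random function and $e_t=h_t(\theta)$. In a convex problem the minimizer of the sum of the first $n$ functions lies within $\|\sum_{t\le n}e_t\|/(\mu n)$ of $\theta$.

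Absolutely summable stationary covariances with positive sum satisfy A5. This covers the mixing example in Section 4 of Ruppert (1982).

A *procedure* chooses $X_t$ as a measurable function of the earlier observations and an independent random seed, and then observes $h_t(X_t)$. After $n$ observations it chooses an estimate $\hat\theta$ in the same way. Let

$$r_n=\inf_{\text{procedures}}\ \sup_{\text{problems satisfying A1 to A4}}E\|\hat\theta-\theta\|^2.$$

The observable vector

$$Z_t=X_t-\mu^{-1}h_t(X_t)=\theta-\mu^{-1}(e_t+v_t(X_t))\tag{2.3}$$

will be used throughout. A procedure is *linear* if each $X_t$ is a fixed linear combination of $Z_1,\cdots,Z_{t-1}$ and $\hat\theta$ is a fixed linear combination of $Z_1,\cdots,Z_n$.

In proofs we take $\mu=1$. The general case follows on dividing $h_t$, $e_t$ and $G$ by $\mu$, and $\Gamma_n$ by $\mu^2$.

**3. General results.** Consider nonrandom vectors $\theta,e_1,\cdots,e_n,v_1,\cdots,v_n$ in any Hilbert space, and put $z_t=\theta-\mu^{-1}(e_t+v_t)$. We call these vectors a *configuration* if

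$$\|\theta\|\le R,\qquad\|v_t\|\le G,\qquad\langle e_t,\theta\rangle=0,\qquad\operatorname{Gram}(e)\le\Gamma_n,\tag{3.1}$$

and

$$\langle v_t,\theta\rangle\le0,\qquad\langle v_t,z_s\rangle=0\quad\text{for }s<t.\tag{3.2}$$

The *value* of a configuration is the squared distance from $\theta$ to the span of $z_1,\cdots,z_n$. Let $\rho_n$ be the supremum of the values.

The value is the maximum of $2\langle y,\theta\rangle-\|y\|^2$ over $y$ orthogonal to every $z_t$. Thus $\rho_n$ is given by a semidefinite program for the Gram matrix of $2n+2$ vectors.

THEOREM 3.1. *If $\mathcal H$ is infinite-dimensional, then $r_n=\rho_n$ for every $n$ and every $\Gamma_n$. The minimax risk is unchanged if only linear procedures are allowed. It is also unchanged if the problems are restricted to convex ones in which $e_1,\cdots,e_n$ are jointly Gaussian with $E\operatorname{Gram}(e)=\Gamma_n$.*

PROOF. We begin with the upper bound. Let $\mathcal K$ be the compact convex set of Gram matrices $M$ of families $(\theta,e,v)$ satisfying (3.1). For real $c_t$ and $b_{ts}$, and for $\lambda_t>0$, define

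$$\mathcal L(M;c,b,\lambda)=\Big\|\theta-\sum_tc_tz_t\Big\|^2+\sum_t\Big\langle v_t,\sum_{s<t}b_{ts}z_s-\lambda_t\theta\Big\rangle.$$

This function is continuous, linear in $M$, and convex in $(c,b,\lambda)$. Its infimum over $(c,b,\lambda)$ is the value of the configuration if (3.2) holds, and is $-\infty$ otherwise. Since $\mathcal K$ is compact, the minimax theorem of Sion (1958) gives

$$\inf_{c,b,\lambda}\ \max_{M\in\mathcal K}\mathcal L=\rho_n.$$

Given $\varepsilon>0$, choose $(c,b,\lambda)$ so that $\mathcal L\le\rho_n+\varepsilon$ on $\mathcal K$. Use the procedure

$$X_t=\lambda_t^{-1}\sum_{s<t}b_{ts}Z_s,\qquad\hat\theta=\sum_tc_tZ_t.$$

Under A2 to A4, the expected Gram matrix of $\theta$, the $e_t$ and the $v_t(X_t)$ belongs to $\mathcal K$. By linearity of $\mathcal L$ in $M$,

$$E\|\hat\theta-\theta\|^2+\sum_t\lambda_tE\langle v_t(X_t),X_t-\theta\rangle\le\rho_n+\varepsilon.$$

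The sum is nonnegative by A1. This proves the upper bound, in any dimension.

For the lower bound, fix $\delta\in(0,1)$ and a configuration of value at least $(1-\delta)\rho_n$. We first make its inequalities strict. There is a second configuration with $e_t=0$, $\|\theta\|=R$ and $\|v_t\|^2=G^2/2$, in which all inner products between distinct members of $\{\theta,v_1,\cdots,v_n\}$ equal one small negative number. Average the two Gram matrices with weights $1-\delta$ and $\delta$. The value is a nonnegative concave function of the Gram matrix. We therefore obtain a configuration of value at least $(1-\delta)^2\rho_n$ such that, for some $\eta,\gamma>0$,

$$\operatorname{Gram}(e)\le(1-\delta)\Gamma_n,\qquad\|v_t\|\le G-\eta,\qquad\langle v_t,\theta\rangle\le-\gamma.\tag{3.3}$$

Place it in $R^d\subset\mathcal H$, where $d>3n$ will be large.

Next we randomize. Take $n$ centered jointly Gaussian vectors in $R^{d-1}$ whose $d-1$ coordinate sequences are independent, each with covariance $\Gamma_n/(d-1)$. Let $\Sigma$ be their Gram matrix. In law, $\Sigma=\Gamma_n^{1/2}\Sigma_0\Gamma_n^{1/2}$, where $\Sigma_0\to I$ in probability as $d\to\infty$. Hence the event $B_0=\{\Sigma\ge(1-\delta)\Gamma_n\}$ has probability tending to one.

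On $B_0$, add to the $e_t$ vectors which are orthogonal to the entire configuration and have Gram matrix $\Sigma-\operatorname{Gram}(e)$. This preserves (3.2), and it does not decrease the distance from $\theta$ to the span of the $z_t$. Off $B_0$, set $v_t=0$ and take $e_t$ orthogonal to $\theta$ with Gram matrix $\Sigma$. In both cases $\theta$ is unchanged and $\operatorname{Gram}(e)=\Sigma$.

Let $O$ be uniformly distributed on the orthogonal group of $R^d$, independently of $\Sigma$. Let $\psi(x)=(\|x\|-R)_+$. Put $\psi'(x)=x/\|x\|$ for $\|x\|>R$, and $\psi'(x)=0$ otherwise. Define

$$\phi_t(x)=\big(\langle Ov_t,x-O\theta\rangle+\eta\psi(x)\big)_+,$$

$$h_t(x)=x-O\theta+Oe_t+(Ov_t+\eta\psi'(x))\,1\{\phi_t(x)>0\}.\tag{3.4}$$

The function $\phi_t$ is convex and nonnegative, and it vanishes at $O\theta$. The last term of (3.4) is a subgradient of $\phi_t$ with norm at most $G$. Conditionally on $O\theta$, we thus have a convex problem with root $O\theta$ which satisfies A1 to A3.

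The disturbances $Oe_t$ lie in the orthogonal complement of $O\theta$ in $R^d$. Their conditional joint law is invariant under the orthogonal group of that complement. Such a law is determined by the law of the Gram matrix, which is that of $\Sigma$. The disturbances are therefore centered and jointly Gaussian, with expected Gram matrix $\Gamma_n$.

Take any procedure, and run it on the artificial observations $X_t-Oz_t+\eta\psi'(X_t)$. Let $\mathcal F_t$ be generated by $\Sigma$, the seed, and $Oz_1,\cdots,Oz_t$. In this run $X_t$ is $\mathcal F_{t-1}$-measurable. By (3.2), given $\mathcal F_{t-1}$ the vector $Ov_t$ is uniform on a sphere about $0$ in a subspace of dimension at least $d-n$. Consequently

$$E(\langle Ov_t,X_t\rangle^2\mid\mathcal F_{t-1})\le G^2\|X_t\|^2/(d-n).$$

Let $\zeta=\min(\eta,\gamma/(2R))$. Let $B$ be the event that $B_0$ occurs and $\langle Ov_t,X_t\rangle\ge-\zeta\|X_t\|$ for all $t\le n$. By Chebyshev's inequality,

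$$P(B)\ge P(B_0)-\frac{nG^2}{\zeta^2(d-n)}.\tag{3.5}$$

On $B$, (3.3) gives

$$\phi_t(X_t)\ge\gamma-\zeta\|X_t\|+\eta(\|X_t\|-R)_+\ge\gamma/2.$$

By induction on $t$, the artificial run coincides on $B$ with the run on the true observations (3.4).

Let $y$ be the component of $\theta$ orthogonal to all the $z_t$. In the artificial run, $w=\hat\theta-O(\theta-y)$ is $\mathcal F_n$-measurable, and $Oy$ is conditionally uniform on a sphere as above. Let $\chi$ be the cosine of the angle between $w$ and $Oy$, with $\chi=0$ if either vanishes. Then $E\chi^2\le1/(d-n)$, and

$$\|\hat\theta-O\theta\|^2=\|w-Oy\|^2\ge\|y\|^2(1-\chi^2).$$

It follows that in the true run

$$E\|\hat\theta-O\theta\|^2\ge(1-\delta)^2\rho_n\big(P(B)-(d-n)^{-1}\big).\tag{3.6}$$

The left side is an average of risks over the root $O\theta$, and the bound (3.5) does not depend on the procedure. Let $d\to\infty$ and then $\delta\to0$. □

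The procedures in this proof depend on $n$ and $\Gamma_n$ and are not explicit. We now give an explicit family.

Let $C$ be a closed convex set containing $\theta$, possibly $\mathcal H$ itself, and let $\Pi$ be the projection onto $C$. Let $(p_k)_{k\ge1}$ be a probability distribution with $p_1>0$. Define

$$\tau_t=1+\sum_{k=1}^{t-1}p_k\tau_{t-k},\qquad T_n=\sum_{t=1}^n\tau_t.$$

Starting from any $X_1\in C$, the *RM process with memory $p$* is

$$X_{t+1}=\Pi\Big(\tau_t^{-1}\Big[Z_t+\sum_{k=1}^{t-1}p_k\tau_{t-k}X_{t+1-k}\Big]\Big).\tag{3.7}$$

This is a step with gain $1/(\mu\tau_t)$, taken from a convex combination of past iterates. If $p_1=1$, it is the projected form of (1.1) with $a_t=1/(\mu t)$. Our estimate is the running average

$$\hat\theta_n=\frac1{2T_n}\sum_{t=1}^n\tau_t(X_{t+1}+W_t),\qquad W_t=\tau_tX_{t+1}-\sum_{k=1}^{t-1}p_k\tau_{t-k}X_{t+1-k}.\tag{3.8}$$

When the projection is inactive, $W_t=Z_t$.

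LEMMA 3.1. *Let $m_n=\sum_kp_k\min(k,n)$. Then $\tau_t$ is nondecreasing, $\tau_t\le t$, and $T_n\ge n^2/(2m_n)$.*

PROOF. Monotonicity follows by induction. Summing the defining equations up to $t$ gives

$$t=\sum_{s\le t}\tau_s\sum_{k>t-s}p_k.$$

The right side lies between $\tau_t$ and $\tau_tm_t$. Hence $t/m_n\le\tau_t\le t$ for $t\le n$. □

Let $\Lambda$ be the $n\times n$ lower triangular matrix with $1$ on the diagonal and $-p_k$ on the $k$th subdiagonal. Thus $\Lambda\tau=\mathbf 1$. Let $Q=(\Lambda+\Lambda')/2$. Matrices act on $\mathcal H^n$ in the natural way, and we write $(U,V)=\sum_t\langle U_t,V_t\rangle$. Extend $U\in\mathcal H^n$ by zero to all integers $t$. Then

$$|U|_Q^2:=(QU,U)=\sum_{k\ge1}p_k\mathcal E_k(U),\qquad\text{where }\ \mathcal E_k(U)=\tfrac12\sum_{t=-\infty}^{\infty}\|U_t-U_{t-k}\|^2.\tag{3.9}$$

In particular $Q$ is positive definite. The dual norm is $|U|_*=(Q^{-1}U,U)^{1/2}$. Define

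$$D_n=|(e_1,\cdots,e_n)|_*^2=\sup\{(e,U)^2:U\in\mathcal H^n,\ |U|_Q\le1\}.$$

By (3.9), $D_n$ is nondecreasing in $n$.

The next theorem plays the part of Ruppert's representation. It controls the error by expressions in the disturbances alone, and its proof uses no probability.

THEOREM 3.2. *Suppose A1 and A2 hold for $x\in C$, and let $\Delta_n=G(2n/p_1)^{1/2}$. Then on every sample path and for every $n$,*

$$\Big\|\hat\theta_n-\theta+\frac1{2\mu T_n}\sum_{t=1}^n\tau_te_t\Big\|\le\frac{\frac12D_n^{1/2}+\Delta_n}{\mu T_n^{1/2}},\tag{3.10}$$

*and*

$$\|\hat\theta_n-\theta\|\le\frac{D_n^{1/2}+\Delta_n}{\mu T_n^{1/2}}.\tag{3.11}$$

PROOF. Write $v_t=v_t(X_t)$ and $V_t=\tau_t(X_{t+1}-\theta)$ for $1\le t\le n$, and put $V_0=0$. Let $\nu_t=Z_t-W_t$. Since $\Lambda\tau=\mathbf 1$, (2.3) and (3.8) give

$$(\Lambda V)_t=W_t-\theta=-e_t-v_t-\nu_t.\tag{3.12}$$

The vector $\nu_t/\tau_t$ is the difference between the argument of $\Pi$ in (3.7) and its projection. Hence $\langle\nu_t,V_t\rangle\ge0$. Also $\langle v_t,V_{t-1}\rangle\ge0$ by A1. Taking the inner product of (3.12) with $V$, we obtain

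$$|V|_Q^2\le-(e,V)-\sum_{t=1}^n\langle v_t,V_t-V_{t-1}\rangle=-(e+w,V),\tag{3.13}$$

where $w_t=v_t-v_{t+1}$ for $t<n$ and $w_n=v_n$.

For any $U\in\mathcal H^n$, A2 and (3.9) show that

$$|(w,U)|\le Gn^{1/2}(2\mathcal E_1(U))^{1/2}\le\Delta_n|U|_Q.$$

Thus $|w|_*\le\Delta_n$. Completing the square in (3.13) gives $|V+\frac12Q^{-1}(e+w)|_Q\le\frac12|e+w|_*$. Therefore

$$|V+\tfrac12Q^{-1}e|_Q\le\tfrac12D_n^{1/2}+\Delta_n.\tag{3.14}$$

Since $\tau'Q\tau=\tau'\Lambda\tau=T_n$, the Schwarz inequality gives

$$\Big\|\sum_t(Q\tau)_tU_t\Big\|\le T_n^{1/2}|U|_Q\qquad\text{for all }U\in\mathcal H^n.\tag{3.15}$$

By (3.8) and (3.12),

$$\sum_t(Q\tau)_tV_t=\tfrac12\sum_tV_t+\tfrac12\sum_t\tau_t(\Lambda V)_t=T_n(\hat\theta_n-\theta).$$

Moreover $\sum_t(Q\tau)_t(Q^{-1}e)_t=\sum_t\tau_te_t$. Thus (3.14) and (3.15), with $U=V+\frac12Q^{-1}e$, prove (3.10). With $U=Q^{-1}e$, (3.15) gives $\|\sum\tau_te_t\|\le(T_nD_n)^{1/2}$, and (3.11) follows. □

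COROLLARY 3.1. *Suppose A1 and A2 hold on $C$, and let $J=\lceil\log_2n\rceil$. Suppose $\sigma_0,\cdots,\sigma_J$ are known positive numbers such that*

$$E\Big\|\sum_{t\in I}e_t\Big\|^2\le2^j\sigma_j^2$$

*for every interval $I\subset\{1,\cdots,n\}$ with at most $2^j$ elements. Put $\beta_0=G+\sigma_0$, and $\beta_j=\sigma_j$ for $j\ge1$. Let $p$ be supported on $1,2,4,\cdots,2^J$, with $p_{2^j}$ proportional to $2^{-j}\beta_j$. Then*

$$E\|\hat\theta_n-\theta\|^2\le\frac8{\mu^2n}\Big(G+\sum_{j=0}^J\sigma_j\Big)^2.$$

PROOF. Set $e_t=0$ for $t>n$, and let $U\in\mathcal H^n$. For a dyadic subinterval $I$ of $\{1,\cdots,2^J\}$, let $e(I)$ be the sum of $e_t$ over $I$. Let $d_I$ be the mean of $U$ over $I$ minus its mean over the parent of $I$. For the whole interval, let $d_I$ be the mean itself. Then $(e,U)=\sum_I\langle e(I),d_I\rangle$.

If $I$ and $I+2^j$ are siblings of length $2^j$, the Schwarz inequality gives

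$$\|d_I\|^2+\|d_{I+2^j}\|^2\le2^{-j-1}\sum_{t\in I}\|U_{t+2^j}-U_t\|^2.$$

Hence $\sum_{|I|=2^j}\|d_I\|^2\le2^{-j}\mathcal E_{2^j}(U)$ for $j<J$. This also holds for $j=J$, because $\mathcal E_{2^J}(U)=\sum\|U_t\|^2$.

Write $p_{2^j}=2^{-j}\beta_j/A$ and $S=\sum\beta_j$. By (3.9) and the Schwarz inequality,

$$D_n\le A\sum_j\beta_j^{-1}\sum_{|I|=2^j}\|e(I)\|^2.$$

Since $2^J\le2n$, we have $ED_n\le2nA\sum\sigma_j$. Also $\Delta_n^2\le2nAG$ and $m_n\le S/A$. By (3.11) and Lemma 3.1, the risk is at most

$$2(ED_n+\Delta_n^2)\,2m_n/n^2\le8S^2/n.\qquad\square$$

REMARK. It is not necessary to store the past. In Corollary 3.1, replace the unit mass at $2^j$ by the geometric distribution with mean $2^j$. The sum in (3.7) can then be updated from $J+1$ stored vectors. This distribution gives mass at least $2^{-j}/3$ to each $k\le2^j$. Averaging the inequality $\mathcal E_{2^j}\le2\mathcal E_k+2\mathcal E_{2^j-k}$ over these $k$ gives $\mathcal E_{2^j}\le2^{2-j}\sum_{k\le2^j}\mathcal E_k$. Thus the bound on $D_n$ is multiplied by at most 12, and the bounds on $\Delta_n$ and $m_n$ remain valid. The corollary holds with 96 in place of 8.

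**4. Stationary covariances.** We now evaluate $r_n$ and show that one choice of $p$ is asymptotically minimax for every $\varphi$ in A5.

THEOREM 4.1. *Assume A5. Let $\hat\theta_n$ be given by (3.7) and (3.8) with*

$$p_k=\frac1{k(k+1)}.$$

(a) *In any dimension, uniformly over problems which satisfy A4 and satisfy A1 and A2 on $C$,*

$$E\|\hat\theta_n-\theta\|^2\le(1+o(1))\frac{\sigma^2(\log n)^2}{\pi^2\mu^2n}.$$

*If such a problem satisfies A4 for all $n$, then for every $\varepsilon>0$, almost surely,*

$$\|\hat\theta_n-\theta\|=o\big(n^{-1/2}(\log n)^{3/2+\varepsilon}\big).$$

(b) *If $\mathcal H$ is infinite-dimensional, then for all positive $G$ and $R$,*

$$\lim_{n\to\infty}\frac{n\,r_n}{(\log n)^2}=\frac{\sigma^2}{\pi^2\mu^2}.$$

PROOF. (a) Here $\sum_{k\ge j}p_k=1/j$, so $m_n\le1+\log n$. Therefore

$$T_n\ge\frac{n^2}{2(1+\log n)},\qquad\Delta_n=2Gn^{1/2}.\tag{4.1}$$

Let $q_n(\xi)=1-\sum_{k<n}p_k\cos k\xi$, and let $q$ be its limit. For $|\xi|\le\pi$ we have $\sum k^{-2}(1-\cos k\xi)=\pi|\xi|/2-\xi^2/4$. Since $p_k=k^{-2}+O(k^{-3})$, it follows that $q(\xi)\sim\pi|\xi|/2$ as $\xi\to0$. For $n\ge2$,

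$$q_n(\xi)\ge\max\{n^{-1},\ q(\xi)-n^{-1},\ \tfrac12(1-\cos\xi)\}.\tag{4.2}$$

Write $\hat U(\xi)=\sum_{t\le n}U_t\exp(it\xi)$. Then $|U|_Q^2=(2\pi)^{-1}\int q_n\|\hat U\|^2$. By Parseval's identity and the Schwarz inequality, $D_n\le(2\pi)^{-1}\int\|\hat e\|^2/q_n$. Hence A4 and A5 give

$$ED_n\le\frac n{2\pi}\int_{-\pi}^{\pi}\frac{\varphi_n(\xi)}{q_n(\xi)}\,d\xi,\tag{4.3}$$

where the Fejér means $\varphi_n$ of $\varphi$ converge uniformly to $\varphi$.

Fix $\varepsilon\in(0,1)$. There are positive $a$ and $b$ such that, for large $n$ and $a/n\le|\xi|\le b$, we have $\varphi_n\le\sigma^2+\varepsilon$ and $q_n\ge(1-\varepsilon)\pi|\xi|/2$. By (4.2), the remaining values of $\xi$ contribute $O(1)$ to the integral in (4.3). Since $\varepsilon$ is arbitrary,

$$ED_n\le(2\sigma^2/\pi^2+o(1))\,n\log n.\tag{4.4}$$

By A4, Lemma 3.1 and (4.1),

$$E\Big\|T_n^{-1}\sum_t\tau_te_t\Big\|^2\le(\max\varphi)\,\tau_n/T_n=O(n^{-1}\log n).$$

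Also $\Delta_n^2/T_n=O(n^{-1}\log n)$. The remaining term in (3.10) has second moment

$$\frac{ED_n}{4T_n}\le(1+o(1))\frac{\sigma^2(\log n)^2}{\pi^2n}.$$

The first assertion follows from (3.10) and Minkowski's inequality.

For the second, (4.4) shows that $\sum_k2^{-k}k^{-2-2\varepsilon}D_{2^k}$ has finite expectation. Since $D_n$ is nondecreasing, $D_n=o(n(\log n)^{2+2\varepsilon})$ almost surely. Now use (3.11) and (4.1).

(b) By (a) and Theorem 3.1, it is enough to exhibit suitable configurations. Fix $\varepsilon\in(0,1)$. Choose $b\in(0,\pi)$ so small that $\varphi\ge(1-\varepsilon)\sigma^2$ on $[-b,b]$ and $\sigma(b/\pi)^{1/2}\le G/2$. Define $\kappa_0=0$ and

$$\kappa_j=(1-\varepsilon)\sigma\,\frac{1-\cos bj}{\pi j},\qquad j\ne0.$$

These are the Fourier coefficients of a function whose modulus is $(1-\varepsilon)\sigma$ almost everywhere on $[-b,b]$ and zero elsewhere.

Let $u_*$ and $u_s$, $-\infty<s<\infty$, be orthonormal vectors, and put $\tilde e_t=\sum_j\kappa_ju_{t+j}$. By Parseval's identity,

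$$\operatorname{Gram}(\tilde e_1,\cdots,\tilde e_n)\le(1-\varepsilon)\Gamma_n,\qquad\|\tilde e_t\|\le G/2.\tag{4.5}$$

Let $m=\lceil\varepsilon n\rceil$ and $l=\lfloor\varepsilon m\rfloor$. Define

$$c=\frac1{1+\varepsilon}\sum_{j=1}^l\kappa_j,\qquad\vartheta=\sum_{s\ge1}\frac c{m+s}\,u_s.$$

The series $\sum j^{-1}\cos bj$ converges, so

$$c\sim\frac{(1-\varepsilon)\sigma\log n}{(1+\varepsilon)\pi},\qquad\|\vartheta\|^2\le c^2/m\to0.$$

Let $P_t$ be the projection onto the closed span of $\{u_s:s>t\}$. Set

$$\theta=\vartheta+\tfrac12Ru_*,\qquad e_t=\tilde e_t-2R^{-1}\langle\tilde e_t,\vartheta\rangle u_*,\qquad v_t=P_t(\theta-e_t).$$

Then $\langle e_t,\theta\rangle=0$, and

$$\operatorname{Gram}(e)\le(1+4\|\vartheta\|^2/R^2)\operatorname{Gram}(\tilde e),\qquad\|v_t\|\le\|\vartheta\|+G/2.$$

By (4.5), condition (3.1) holds for large $n$.

We have $z_s=(I-P_s)(\theta-e_s)$, which is orthogonal to $v_t$ whenever $s\le t$. Also $\kappa_j\ge0$ for $j>0$, and $m+t+l\le(1+\varepsilon)(m+t)$. Therefore

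$$\langle v_t,\theta\rangle=\sum_{s>t}\frac{c^2}{(m+s)^2}-\sum_{j\ge1}\frac{c\kappa_j}{m+t+j}\le\frac{c^2}{m+t}-\frac{c^2(1+\varepsilon)}{m+t+l}\le0.$$

Thus (3.2) holds. Finally, $P_nz_t=0$ for all $t\le n$, so

$$\rho_n\ge\|P_n\theta\|^2\ge\frac{c^2}{m+n+1}\sim\frac{(1-\varepsilon)^2}{(1+\varepsilon)^3}\cdot\frac{\sigma^2(\log n)^2}{\pi^2n}.$$

Let $\varepsilon\to0$. □

The problems (3.4) are not stationary. The logarithms persist when stationarity is imposed, in which case there is a single regression function $f=Eh_t$.

COROLLARY 4.1. *Let $\mathcal H$ be infinite-dimensional and $\Gamma_n=\sigma^2I$. Consider the convex problems satisfying A1 to A4 in which $(h_t)$ is strictly stationary and the $e_t$ are i.i.d. Gaussian. The minimax risk over these problems lies between $(\frac14+o(1))r_n$ and $r_n$.*

PROOF. Use the construction (3.4) with $2n$ in place of $n$. Given the root, place independent copies of the block $(h_1,\cdots,h_{2n})$ end to end. Shift the sequence by an independent amount, uniform on $\{0,\cdots,2n-1\}$. The resulting problem is of the stated kind.

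With probability greater than $\frac12$ the shift is at most $n$. For each such shift, a procedure with $n$ observations is a procedure for the first block which ignores $n$ of its $2n$ observations. Hence (3.5) and (3.6) apply to it. The minimax risk is therefore at least $\rho_{2n}/2$, which is asymptotic to $r_n/4$. □

REMARK. Thus even independence of the disturbances does not restore the rate $1/n$. The reason is that the values of $h_t$ away from the root may depend on later disturbances, which (1.2) would rule out.

The next result shows that short memory is the critical case.

COROLLARY 4.2. *Let $\mathcal H$ be infinite-dimensional, and let $\Gamma_n$ be given by (2.2) with $\varphi(\xi)=|2\sin(\xi/2)|^{1-2H}$, where $0<H<1$. Then $r_n$ has exact order $n^{-1}$ if $H<\frac12$, order $n^{-1}(\log n)^2$ if $H=\frac12$, and order $n^{2H-2}$ if $H>\frac12$.*

PROOF. The case $H=\frac12$ is contained in Theorem 4.1. For every $H$, (2.2) gives $\mathbf 1'\Gamma_k\mathbf 1=O(k^{2H})$. The other upper bounds therefore follow from Corollary 3.1, with $\sigma_j$ proportional to $2^{j(H-1/2)}$.

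The configuration with $v_t=0$, $\|\theta\|=R$ and $\operatorname{Gram}(e)=\Gamma_n$ has value $(R^{-2}+\mathbf 1'\Gamma_n^{-1}\mathbf 1)^{-1}$. For this spectral density, Adenstedt (1974) shows that $(\mathbf 1'\Gamma_n^{-1}\mathbf 1)^{-1}$ is asymptotic to a positive multiple of $n^{2H-2}$. This settles $H>\frac12$.

For $H<\frac12$, use $u_s$ and $P_t$ from the preceding theorem, and take

$$e_t=0,\qquad\theta=\frac G{4n}\sum_{s=1}^{2n}u_s,\qquad v_t=P_t\theta-\tfrac12Gu_t.$$

For large $n$ this is a configuration, and its value is at least $\|P_n\theta\|^2=G^2/(16n)$. □

**5. The ordinary RM process and sampling without replacement.** We first show that the memory in (3.7) cannot be replaced by a choice of nonrandom gains or by averaging.

THEOREM 5.1. *Let $\mathcal H$ have dimension at least three, and let $\Gamma_n=\sigma^2I$ with $\sigma>0$. There is a $c>0$ such that the following holds for all large $n$. For any nonrandom $a_1,\cdots,a_n\ge0$, there is a convex problem satisfying A1 to A4 for which the process (1.1), started at $0$, has*

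$$E\|\hat\theta-\theta\|^2\ge cn^{-2/3}$$

*for every estimate $\hat\theta$ in the convex hull of $X_1,\cdots,X_{n+1}$.*

PROOF. Identify a three-dimensional subspace with $\mathbb R\times\mathbb C$. Define

$$\delta=\Big(\frac{G\sigma^2}{36\pi n}\Big)^{1/3},\qquad\omega=9\pi\delta^2/\sigma^2,\qquad\theta=-(\delta,\delta).$$

Take $n$ so large that $\omega\le\pi$, $6\delta\le G$ and $2\delta\le R$. Call $t$ *active* if $a_t>1/(2n)$. Let $k_t$ be the number of active $s<t$. Let $\delta_t=\delta\prod(1-a_s)$, where the product is over the inactive $s<t$. Then $\delta/2\le\delta_t\le\delta$ for $t\le n+1$.

Let $\Omega$ be uniform on $[-\omega,\omega]$, and put

$$Y_t=\delta_t\,(1,\exp(ik_t\Omega)).$$

For inactive $t$, set $e_t=v_t=0$. For active $t$, set

$$g_t=(Y_t-Y_{t+1})/a_t,\qquad e_t=-3\delta_t\,(0,\exp(ik_t\Omega)),\qquad v_t=g_t-Y_t-e_t.$$

For active $t$ we have $\|Y_{t+1}\|=\|Y_t\|$, so $\langle g_t,Y_t\rangle\ge0$. Hence

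$$\langle v_t,Y_t\rangle\ge\delta_t^2>0,\qquad\|v_t\|\le2n\delta\omega+3\delta\le G.$$

The fields

$$h_t(x)=x-\theta+e_t+v_t\,1\{\langle v_t,x-\theta\rangle>0\}$$

therefore define a convex problem satisfying A1 to A3. By induction, $X_t-\theta=Y_t$. The first coordinate of $\hat\theta-\theta$ is thus at least $\delta/2$.

The integers $k_t$ are distinct for active $t$. So for real $c_t$, Parseval's identity gives

$$E\Big\|\sum_tc_te_t\Big\|^2\le(\pi/\omega)\,9\delta^2\sum_tc_t^2=\sigma^2\sum_tc_t^2.$$

To center the disturbances, toss one independent fair coin. Use the fields above on heads, and the fields $x-\theta-e_t$ on tails. Then A4 holds, and the risk is at least $\delta^2/8$. □

Our last result concerns dependence which the experimenter creates. Let $\ell_1,\cdots,\ell_N$ be convex functions on $\mathcal H$ with Lipschitz constant $L$. Let $\theta$ minimize

$$\tfrac12\mu\|x\|^2+N^{-1}\sum_{i=1}^N\ell_i(x).$$

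The functions are visited in repeated passes, and $h_t(x)\in\mu x+\partial\ell_{i(t)}(x)$. Under a *single shuffle*, one uniform random permutation gives the order for all passes. Under *reshuffling*, the passes use independent uniform permutations.

COROLLARY 5.1. *Under either scheme, choose $p$ as in Corollary 3.1 with $G=2L$ and $\sigma_j^2=L^2\min(1,2^{-j}N)$. Then for every $n$ and in any dimension,*

$$E\|\hat\theta_n-\theta\|^2\le\frac{8L^2(7+\log_2N)^2}{\mu^2n}.$$

PROOF. Choose $s_i\in\partial\ell_i(\theta)$ whose mean $\bar s$ equals $-\mu\theta$, and let $e_t=s_{i(t)}-\bar s$. Then A1 and A2 hold with $G=2L$.

The disturbances in a complete pass sum to zero. A sum of $k$ of them, drawn without replacement, is centered and has second moment at most $L^2\min(k,N-k)$. The sum over an interval $I$ reduces to one such sum under a single shuffle, and to at most two independent ones under reshuffling. Its second moment is therefore at most $L^2\min(|I|,N)$. Corollary 3.1 applies, and $\sum_j\sigma_j\le L(5+\log_2N)$. □

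After $K$ passes this bound has order $(\log N)^2/(NK)$, which is the rate for independent sampling apart from the logarithms. Liu and Zhou (2025) study the proximal form of (1.1) under these schemes. They bound the excess of the objective, which is a stronger criterion than ours. For the squared distance, and apart from logarithms, their results give $1/(K\sqrt N)$ under reshuffling and $(NK)^{-1/2}+N^{-1}$ under a single shuffle. They also record the bound $1/K$, valid for any order.
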